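# Thin Stationary Valleys of Mixed Spherical Spin Glasses Obey the Aging Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aging is often pictured as motion along a valley of marginal minima. We ask which valleys a mixed spherical spin glass actually contains. We consider infinite curves of approximate local minima, of equal energy and Lagrange multiplier, whose overlap $c(t)$ is stationary, monotone and spectrally nondegenerate. Such a valley is *thin* if $1-c(t)=o(t^{1/3})$ along a sequence $t\to0$. With no reference to dynamics, we prove that every thin valley is marginal and solves the Cugliandolo–Kurchan aging equation with a single effective temperature. If its overlap decays to zero, it lies at the threshold energy. Finite hierarchies of thin valleys that reach zero overlap satisfy the endpoint conditions and energy formula of Lang, Citro, Leuzzi and Ricci-Tersenghi. Conversely, we construct valleys for every finite-step solution obeying an explicit inequality. In the $(2+s)$ models with $s\ge4$, a thin valley reaches zero overlap exactly in the one-step aging phase, and thin valleys disappear strictly before the fully continuous phase begins.

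*Introduction.—*
The aging theory of Cugliandolo and Kurchan [1] describes a system that keeps moving while its gradient and its Hessian gap vanish. This suggests that marginal minima form extended valleys [2]. In mixed spherical models the picture is in doubt. Marginal minima are spread over a range of energies, and numerical quenches appear to miss the threshold energy [3,4].

Lang, Citro, Leuzzi and Ricci-Tersenghi [5] recently solved the asymptotic equations of the $(p+s)$ models. Using marginality, ultrametricity, local equilibration and a selection rule, they found phases with one, two and continuously many effective temperatures. Each discrete scale of their solutions describes a curve of minima with prescribed overlaps. Does the landscape contain these curves, and does it contain any others?

The closest earlier results use the replica method. Kent-Dobias [6] found that a *typical* marginal minimum has arbitrarily close marginal neighbors only at the threshold energy. He left open the atypical minima, which could form valleys elsewhere. Franz and Parisi [7] recovered the aging equations from a chain of replicas, each drawn with Boltzmann weight near its predecessor. Local equilibrium is part of that construction.

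Here we answer the question rigorously for thin stationary valleys, however atypical their points are. Marginality, a constant effective temperature and the endpoint conditions all follow from the geometry. The reason is that a chain of minima can be counted starting from either end. One count forces a retarded response and the other an advanced response. For a thin valley, the two are compatible only under a fluctuation–dissipation relation.

*Model and valleys.—*
Let $\mathcal H$ be the centered Gaussian polynomial on $\mathbb R^N$ with covariance $Nf(\sigma\cdot\sigma'/N)$, where $f(q)=\sum_{p=2}^P\gamma_p^2q^p$, $P\ge3$ and $\gamma_P\ne0$.

Consider vectors $v_i$ in the unit ball of a Hilbert space, each labelled by an energy $E_i$ and a multiplier $\mu_i\ge2\sqrt{f''(|v_i|^2)}$. An *$\epsilon$-copy* of finitely many $v_i$ consists of points $\sigma_i\in\mathbb R^N$ with
$$
\Big|\frac{\sigma_i\cdot\sigma_j}N-\langle v_i,v_j\rangle\Big|\le\epsilon,\qquad
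\frac{|\nabla\mathcal H(\sigma_i)+\mu_i\sigma_i|}{\sqrt N}\le\epsilon,\qquad
\Big|\frac{\mathcal H(\sigma_i)}N-E_i\Big|\le\epsilon .
$$
The bound on $\mu_i$ says that the bulk of the spherical Hessian spectrum is nonnegative, and equality means marginality. This is our meaning of approximate minimum; outlying eigenvalues are unrestricted. A family *occurs* if, for every finite subfamily and every $\epsilon>0$, the probability that an $\epsilon$-copy exists does not tend to zero as $N\to\infty$.

For $1\ge a_0>a\ge0$, a *profile from $a_0$ to $a$* is a function
$$
c(t)=a+\int e^{i\omega t}S(\omega)\frac{d\omega}{2\pi},\qquad c(0)=a_0,
$$
that is nonincreasing on $[0,\infty)$. Here $S$ is even, integrable, and bounded below by a positive multiple of some negative power of $1+|\omega|$.

A *valley* is a family $(v_t)_{t\in\mathbb R}$ with a common label $(E,\mu)$ and overlaps $\langle v_t,v_s\rangle=c(t-s)$. This is the form of a discrete aging scale after time reparametrization [1]. The valley is *thin* if
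$$
\liminf_{t\downarrow0}\,[c(0)-c(t)]^3/t=0. \tag{1}
$$
In particular, every valley of box dimension less than six is thin.

*One scale.—*
For $0\le q<a_0$ put
$$
Y_{a_0}(q)=\frac{\sqrt{f''(a_0)}}{f'(a_0)-f'(q)}-\frac1{\sqrt{f''(a_0)}\,(a_0-q)},\qquad Y=Y_1 .
$$
This is positive because $f'$ is strictly convex. In the notation of Ref. [5], $Y(0)=X_{\rm mg}$ and $Y(1^-)=X_{\rm FRSB}(1)$, where $X_{\rm FRSB}=f'''/(2f''^{3/2})$. Call the step from $a_0$ to $a$ *admissible* if
$$
Y_{a_0}(q)<Y_{a_0}(a)\qquad\text{for all }q\in(a,a_0).
$$

**Theorem 1.** *Suppose a thin valley from $1$ to $a$ occurs. Then $\mu=2\sqrt{f''(1)}$ and the step is admissible. The measures $\rho=-dc$ and $\nu=-d[f'(c)]$ on $(0,\infty)$ satisfy*
$$
\sqrt{f''(1)}\,\rho-\frac{\nu}{\sqrt{f''(1)}}=X\,\rho*\nu,\qquad X=Y(a). \tag{2}
$$
*If $a=0$, the energy equals the threshold value*
$$
E_{\rm th}=-\frac{f'(1)}{\sqrt{f''(1)}}-f(1)X_{\rm mg}.
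$$

Equation (2) is the aging response equation of Ref. [5] for the response $X\rho$, that is, for the effective temperature $1/X$.

*Several scales.—*
Fix $1=a_0>a_1>\dots>a_k=0$ and profiles $c_j$ from $a_{j-1}$ to $a_j$. A *$k$-step valley* is built as follows. Level $k$ is a valley with profile $c_k$. Around each point $m$ of level $j+1$, level $j$ contains a valley $m+u_t$ with profile $c_j$, whose $u_t$ span a new orthogonal subspace. Labels depend only on the level. The energy of the family is that of level 1, which lies on the unit sphere.

**Theorem 2.**

(i) *If a $k$-step valley with thin profiles occurs, then every step is admissible and*
$$
\frac{f'(a_{j-1})-f'(a_j)}{a_{j-1}-a_j}=\sqrt{f''(a_{j-1})f''(a_j)}\qquad(1\le j<k). \tag{3}
$$
*With $X[q]=X_j:=Y_{a_{j-1}}(a_j)$ on $(a_j,a_{j-1})$, its energy is*
$$
E=-\frac{f'(1)}{\sqrt{f''(1)}}-\int_0^1f'(q)X[q]\,dq. \tag{4}
$$

(ii) *For every admissible sequence satisfying (3), a $k$-step valley of energy (4) occurs. An $\epsilon$-copy of any finite subfamily can be found, with probability tending to one, using a number of gradient evaluations independent of $N$.*

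(iii) *The profiles in (i) and (ii) satisfy $c_j(0)-c_j(t)=t^{b_j+o(1)}$ as $t\downarrow0$, where $b_j\ge0$ and*
$$
\frac{\Gamma(1+b_j)^2}{\Gamma(1+2b_j)}=\frac{X_{\rm FRSB}(a_{j-1})}{X_j}. \tag{5}
$$

Equation (3) is equivalent to the endpoint conditions of Ref. [5], and (4) is the asymptotic energy given there. Equation (5) is the known exponent relation of mode-coupling theory [8,9]. It shows that a constructed profile is thin if the right side is below
$$
\Lambda_c=\Gamma(4/3)^2/\Gamma(5/3)\simeq0.8833,
$$
and is not thin if the right side is above $\Lambda_c$.

*The $(2+s)$ models.—*
Let $f(q)=\lambda q^2+(1-\lambda)q^s$ with $s\ge4$ and $0<\lambda<1$. The aging transitions of Ref. [5] lie at
$$
\lambda_{\text{1-1F}}=\frac s{3(s-2)},\qquad \lambda_{\text{1F-F}}=\frac{s^2(s-1)}{(s-2)(s^2+s+6)}.
$$

**Corollary.** *For valleys on the unit sphere:*

(a) *If $\lambda\le\lambda_{\text{1-1F}}$, a thin valley from $1$ to $0$ occurs. Every such valley has energy $E_{\rm th}$.*

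(b) *If $\lambda_{\text{1-1F}}<\lambda<\lambda_{\text{1F-F}}$, then $Y$ attains its maximum $X_1$ at a unique $a_1^*\in(0,1)$. These are the plateau and breakpoint of Ref. [5]. Every thin valley that occurs has $a\ge a_1^*$. A valley from $1$ to $a_1^*$ occurs at the 1-FRSB energy of Ref. [5], and it is thin if $X_{\rm FRSB}(1)/X_1<\Lambda_c$. If this ratio exceeds $\Lambda_c$, no thin valley occurs.*

(c) *If $\lambda\ge\lambda_{\text{1F-F}}$, no thin valley occurs at any energy.*

The first aging transition is therefore also a transition of the landscape, beyond which a thin valley cannot reach zero overlap. The ratio in (b) tends to one as $\lambda\uparrow\lambda_{\text{1F-F}}$. Thin valleys thus disappear inside the 1-FRSB phase, at a boundary that is absent from the diagram of Ref. [5].

*Discussion.—*
Theorem 1 has a conditional consequence for gradient flow. Suppose that $\mu(t)\to2\sqrt{f''(1)}$, and that $C(t_n(u),t_n(u'))\to c(u-u')$ for some times $t_n(u)\to\infty$ and some profile $c$. The energy converges by monotonicity. The squared gradient $-\dot E$ is integrable and Lipschitz, so it tends to zero. The trajectory therefore exhibits a valley. If $c$ is thin and decays to zero, the limiting energy is $E_{\rm th}$, with no hypothesis on the response function. In case (c), no thin limit exists.

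We do not prove that gradient flow has such a limit. Stationarity, monotonicity, the lower bound on $S$ and thinness are all hypotheses of the classification, and we do not know whether the exponent $1/3$ is sharp. The counting inequality (6) below needs none of them.

**References**

[1] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71**, 173 (1993); J. Phys. A **27**, 5749 (1994).
[2] J. Kurchan and L. Laloux, J. Phys. A **29**, 1929 (1996).
[3] G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X **10**, 031045 (2020).
[4] G. Folena and F. Zamponi, SciPost Phys. **15**, 109 (2023).
[5] J. Lang, V. Citro, L. Leuzzi, and F. Ricci-Tersenghi, arXiv:2608.20623.
[6] J. Kent-Dobias, SciPost Phys. **16**, 001 (2024).
[7] S. Franz and G. Parisi, J. Stat. Mech. (2013) P02003.
[8] W. Götze, *Complex Dynamics of Glass-Forming Liquids* (Oxford, 2009).
[9] T. Rizzo, arXiv:1305.2070.
[10] G. Ben Arous, E. Subag, and O. Zeitouni, Commun. Pure Appl. Math. **73**, 1732 (2020).
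[11] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).
[12] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).
[13] A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).
[14] B. Huang and M. Sellke, arXiv:2308.09677.
[15] W. Götze and L. Sjögren, J. Math. Anal. Appl. **195**, 230 (1995).
[16] R. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions* (De Gruyter, 2012), Theorem 7.3.
[17] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
[18] A. El Alaoui, A. Montanari, and M. Sellke, Ann. Probab. **49**, 2922 (2021).

## End Matter

*Notation and standard estimates.—*
Write $\chi_1=f''(1)^{-1/2}$. We treat steps with upper level 1; replacing $f(q)$ by $f(a_{j-1}q)$ gives the others. The map $\phi(v)=\bigoplus_p\sqrt p\,\gamma_pv^{\otimes(p-1)}$ satisfies
$$
\langle\phi(v),\phi(v')\rangle=f'(\langle v,v'\rangle),\qquad \phi'(v)^*\phi(v')=f''(\langle v,v'\rangle)\,v'.
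$$
For linearly independent $v_1,\dots,v_n$, let $e_t$ and $\eta_t$ be the Gram–Schmidt bases of the $v_t$ and of the $\phi(v_t)$. Let $C$ and $D$ be the two Gram matrices.

Let $\mathcal P$ be the Hilbert space of polynomials with reproducing kernel $f(\langle v,v'\rangle)$. Its norm $\|\cdot\|$ is a weighted Hilbert–Schmidt norm of the coefficients, so its elements are weakly sequentially continuous functions.

Two facts hold with probability tending to one.

- **(F1)** $\|\nabla^j\mathcal H(\sigma)\|_{\rm op}\le KN^{1-j/2}$ for $j\le3$ and $|\sigma|\le2\sqrt N$ [10].
- **(F2)** For a fixed Lipschitz $\varphi$, the quantity $N^{-1}\mathrm{tr}\,\varphi(\nabla^2\mathcal H(\sigma))$ is within $o(1)$ of $\int\varphi\,d\rho_{\rm sc}$, uniformly on the sphere. Here $\rho_{\rm sc}$ is the semicircle law of radius $2\sqrt{f''(1)}$.

For (F2), the Hessian at a fixed point is GOE up to bounded rank, and fixed deviations of a GOE linear statistic have probability $e^{-cN^2}$ [11]. A net of size $e^{O(N)}$ and (F1) give uniformity, as in Ref. [12].

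*Counting a chain of minima.—*
Let $v_1,\dots,v_n$ be linearly independent unit vectors with a common multiplier $\mu$. Let $d_t$ be the distance from $v_t$ to the span of its predecessors, so $d_1=1$. Define a partial isometry by $U\eta_t=e_t$, and set $\mathsf U(v)=\langle v,U\phi(v)\rangle$. For points $\sigma_t\in\mathbb R^N$ put
$$
\mathsf H_\sigma\Big(\sum_t\alpha_tv_t\Big)=\frac1N\mathcal H\Big(\sum_t\alpha_t\sigma_t\Big).
$$

**Proposition.** *There is $K=K(f)$ such that, for $\epsilon$ small enough depending on the family, with probability tending to one every $\epsilon$-copy satisfies*
$$
\|\mathsf H_\sigma+\mathsf U\|^2\le K\sum_td_t^6. \tag{6}
$$

The proof starts from a many-point annealed count. See Ref. [13] for one point and Ref. [14] for another treatment of approximate critical points.

*Proof.* By (F1), $\mathsf H_\sigma$ lies in a compact set. It therefore suffices to prove (6) for each polynomial $\mathsf H$ such that, for every $\epsilon$, an $\epsilon$-copy with $\|\mathsf H_\sigma-\mathsf H\|\le\epsilon$ exists with probability not tending to zero. Such an $\mathsf H$ satisfies $\nabla\mathsf H(v_t)=-\mu v_t$.

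Write $\mu=1/x+f''(1)x$ with $0<x\le\chi_1$. Then
$$
\Omega:=\int\log(\mu+y)\,\rho_{\rm sc}(dy)=-\log x+\tfrac12f''(1)x^2 .
$$
Take $\epsilon\ll\zeta\ll\delta\ll1$. Given a copy, consider all
$$
y_t=\sigma_t+\big(|\nabla^2\mathcal H(\sigma_t)+\mu|+\delta\big)^{-1}z_t,\qquad |z_t|\le\zeta\sqrt N .
$$
By (F1), $|\nabla\mathcal H(y_t)+\mu y_t|\le(1+\delta)\zeta\sqrt N$, the overlaps of $y$ are close to $C$, and $\mathsf H_y$ is close to $\mathsf H$. By (F2), the set of tuples with these three properties has volume at least $\mathcal V^ne^{-nN(\Omega+o(1))}$. Here $\mathcal V$ is the volume of a ball of radius $\zeta\sqrt N$, and $o(1)$ refers to large $N$ and small parameters.

We bound the expected volume of the same set, up to factors $e^{o(N)}$.

- Tuples with overlaps near $C$ have volume $[(2\pi e)^n\det C]^{N/2}$.
- For such a tuple, the gradient components orthogonal to its span are Gaussian with covariance near $D\otimes I$. They are small enough with probability at most $\mathcal V^n[(2\pi)^n\det D]^{-N/2}$.
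- These components are independent of $\sqrt N\,\mathsf H_y$, a Gaussian vector in $\mathcal P$ with covariance near the identity. The condition on $\mathsf H_y$ costs $e^{-N\|\mathsf H\|^2/2}$.

Markov's inequality now gives
$$
\tfrac12\|\mathsf H\|^2\le\tfrac n2+\tfrac12\log\frac{\det C}{\det D}+n\Omega. \tag{7}
$$

Write $U=\sum_s\hat v_s\otimes\phi(v_s)$ and $r_{ts}=\langle v_t,\hat v_s\rangle$. Then $r=L_CL_D^{-1}$, where $L_C,L_D$ are the lower triangular Cholesky factors. In $\mathcal P$, the polynomial $\mathsf U$ represents the functional $\mathsf G\mapsto\sum_s\partial_{\hat v_s}\mathsf G(v_s)$. Hence $\langle\mathsf H,\mathsf U\rangle=-\mu\,\mathrm{tr}\,r$. Since $r$ is triangular,
$$
\|\mathsf U\|^2=\sum_{s,t}\big[D_{st}\langle\hat v_s,\hat v_t\rangle+f''(C_{st})r_{st}r_{ts}\big]=n+f''(1)\sum_tr_{tt}^2 .
$$
Combining these identities with (7),
$$
\tfrac12\|\mathsf H+\mathsf U\|^2\le\sum_t\Psi(r_{tt}),\qquad \Psi(r)=1+\Omega+\log r-\mu r+\tfrac12f''(1)r^2 .
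$$
We have $\Psi(x)=0$ and $r\Psi'(r)=(1-r/x)(1-f''(1)xr)$, so $\Psi\le0$ on $(0,\chi_1]$. Also $r\Psi'(r)\le(r/\chi_1-1)^2$, because $\mu\ge2/\chi_1$. Thus
$$
\Psi(r)\le\tfrac13(r/\chi_1-1)_+^3 .
$$

The earlier $\phi(v_s)$ are tensors over the span of the earlier $v_s$. The squared distance from $\phi(v_t)$ to their span is therefore at least $f'(1)-f'(1-d_t^2)$. It follows that
$$
r_{tt}^2\le\frac{d_t^2}{f'(1)-f'(1-d_t^2)},
$$
so $r_{tt}\le\chi_1(1+Kd_t^2)$. This proves (6). ∎

*Retarded and advanced responses.—*
Suppose a thin valley from 1 to $a$ occurs. Work in its closed span $\mathcal K$. Write $v_t=m+u_t$, where $m$ is the weak limit of $v_t$, so $|m|^2=a$. Put $\xi_t=\phi(v_t)-\phi(m)$. The covariances of $u_t$ and $\xi_t$ are
$$
\bar c=c-a,\qquad g=f'(c)-f'(a).
$$
The function $g$ is a polynomial in $\bar c$ of degree $P-1\ge2$ with nonnegative coefficients. Its spectral density $W$ therefore satisfies
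$$
W(\omega)\ge\text{const}\cdot\int_{\omega-1}^{\omega+1}S. \tag{8}
$$

Sample the valley on $h\mathbb Z\cap[-L,L]$. Except at the first point, $d_t^2\le2[1-c(h)]$. By (1), we can let $h\to0$ and $L\to\infty$ with $\sum d_t^6\le2$, in both increasing and decreasing order. For each sample, choose an increasingly accurate copy that satisfies (F1) and satisfies (6) in both orders. Extend $\mathsf H_\sigma$ to $\mathcal K$ by orthogonal projection.

Take weak subsequential limits of the two partial isometries and of the two errors in (6). We obtain contractions $U^\pm$, elements $\mathsf e^\pm\in\mathcal P$, and a pointwise limit $\mathsf H$ of $\mathsf H_\sigma$ with
$$
\mathsf H(v)=-\langle v,U^\pm\phi(v)\rangle+\mathsf e^\pm(v). \tag{9}
$$
All these polynomials are uniformly bounded on bounded sets, together with their derivatives. Hence, for every real $t$,
$$
\mathsf H(v_t)=E,\qquad \nabla\mathsf H(v_t)=-\mu v_t. \tag{10}
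$$
Moreover, $U^{+*}v_t$ lies in the closed span of $\{\phi(v_s):s\le t\}$, and $U^{-*}v_t$ lies in that of $\{\phi(v_s):s\ge t\}$.

Time translations act orthogonally on $\mathcal K$. Average (9) over translations in $[0,T]$ and take a weak subsequential limit as $T\to\infty$, denoted by a bar. The translates of any $v\perp m$ tend weakly to zero, so the averaged error depends only on the component along $m$.

The operators $\bar U^{\pm*}$ commute with translations. They therefore send $m$ to a multiple of $\phi(m)$, and $m^\perp$ into the closed span of the $\xi_t$. Consequently
$$
\bar{\mathsf H}(xm+v)=\mathsf H(xm)-\langle\bar U^{\pm*}v,\phi(xm+v)\rangle\qquad(v\perp m), \tag{11}
$$
and $\bar{\mathsf H}$ still satisfies (10).

Identify $u_{-s}$ and $\xi_{-s}$ with $e^{i\omega s}$ in $L^2(S\,d\omega/2\pi)$ and $L^2(W\,d\omega/2\pi)$, respectively. Then $\bar U^{\pm*}$ is multiplication by a function $\hat R^\pm$ with
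$$
|\hat R^\pm|^2W\le S. \tag{12}
$$
By (8), $\hat R^\pm$ has uniformly bounded $L^2$ norm on unit intervals. Also by (8), $W$ is bounded below by a power, so convergence in $L^2(W)$ implies convergence as tempered distributions. Thus $\hat R^+$ and $\hat R^-$ are Fourier transforms of distributions $R^+$ and $R^-$ supported on $[0,\infty)$ and $(-\infty,0]$.

*A single effective temperature.—*
Every real $\psi$ with $\hat\psi\in C_c^\infty$ has the form $\psi(s)=\langle v,u_{-s}\rangle$, with $v$ represented by $\hat\psi/S$. For this $v$,
$$
\langle\xi_{-s},\phi(m+v)\rangle=f'(a+\psi(s))-f'(a).
$$
Subtract the two versions of (11) at $x=1$ and take the part of degree $P$ in $\psi$. The function $\Theta=(\hat R^+-\hat R^-)/S$ is locally bounded by (12), and we obtain
$$
\int_{\omega_1+\dots+\omega_P=0}\Big[\sum_i\Theta(\omega_i)\Big]\prod_i\hat\psi(\omega_i)=0 .
$$
By polarization, $\sum_i\Theta(\omega_i)=0$ almost everywhere on this hyperplane. This is the equation for a collision invariant in kinetic theory.

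Averaging over $\omega_2,\dots,\omega_{P-1}$ against a smooth bump shows that $\Theta$ has a smooth version. Since $P\ge3$, differentiation gives $\Theta'(\omega_1)=\Theta'(\omega_2)$ for all $\omega_1,\omega_2$. Also $\Theta(0)=0$ and $\Theta(-\omega)=\overline{\Theta(\omega)}$. Hence $\Theta=iX\omega$ with $X$ real.

We have $\omega S=2\,\mathrm{Im}\,\hat\rho$ and $\omega W=2\,\mathrm{Im}\,\hat\nu$. Therefore
$$
\hat R^+-X\hat\rho=\hat R^--X\overline{\hat\rho}.
$$
This is the transform of a distribution supported at the origin, hence a polynomial. The bound on unit intervals makes it a real constant $A$. We have shown that
$$
R^+=A\delta_0+X\rho. \tag{13}
$$

*Proof of Theorems 1 and 2(i).—*
Differentiate (11) at $v_t$, $t\ge0$, in the direction $u_0$. By (10) and (13),
$$
\mu\bar c(t)=Ag(t)+Af''(1)\bar c(t)+X\!\int_0^\infty\! g(t+s)\rho(ds)+X\!\int_0^\infty\!\bar c(t-s)\nu(ds).
$$
The first integral and the part $s>t$ of the second add up to $-\int_0^\infty d_s[g(t+s)\bar c(s)]=(1-a)g(t)$. Subtracting the equation from its value at $t=0$ gives
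$$
B\rho-A\nu=X\rho*\nu,\qquad B=\mu-Af''(1). \tag{14}
$$
Here $X\ne0$, since $f'$ is not affine and $\mu>0$.

Comparing masses on $[0,t]$ as $t\downarrow0$ gives $B=Af''(1)$. Thus $\mu=2Af''(1)$, so $A\ge\chi_1$. Equation (14) also reads
$$
(A+X\hat\rho)(B-X\hat\nu)=AB .
$$
Dividing by the first factor and taking imaginary parts gives $|\hat R^+|^2W=AB\,S$. By (12), $AB\le1$, so $A\le\chi_1$. Hence $A=\chi_1$, the valley is marginal, and (14) becomes the convolution equation in (2).

Its mass on $[0,t]$ is the identity
$$
Y(c(t))\,\rho[0,t]\,\nu[0,t]=X\,(\rho*\nu)[0,t]. \tag{15}
$$
Letting $t\to\infty$ gives $X=Y(a)$. For $q\in(a,1)$, let $t$ be the first time with $c(t)=q$. Both measures charge $(t/2,t]$, so $(\rho*\nu)[0,t]<\rho[0,t]\nu[0,t]$. Thus $Y(q)<X$, which is admissibility.

Put $\chi(q)=\chi_1+X(1-q)$. Equation (11) at $v_0$ gives
$$
E=\mathsf H(m)-\int g\,dR^+=\mathsf H(m)-\int_a^1f''(q)\chi(q)\,dq. \tag{16}
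$$
If $a=0$, then $\mathsf H(m)=0$ and $E=E_{\rm th}$. This proves Theorem 1.

In a $k$-step valley with $a>0$, the center $m$ has its own label $(E',\mu')$. Include it in each copy. The sample averages converge to $m$ in norm, so (F1) gives $\mathsf H(m)=E'$ and $\partial_x\mathsf H(xm)|_{x=1}=-\mu'a$. Differentiating (11) in $x$ at $v_0$ yields
$$
\mu'=\mu-\int[f''(c)-f''(a)]\,dR^+=\frac1{\chi(a)}+f''(a)\chi(a). \tag{17}
$$
The last equality uses the product form of (14) at $\omega=0$.

Theorem 1 at the next level gives $\mu'=2\sqrt{f''(a)}$. Hence $\chi(a)=f''(a)^{-1/2}$, which is (3). The functions $\chi$ of successive levels therefore join continuously. Summing (16) over the levels and integrating by parts gives (4). ∎

*Existence of profiles.—*
Let the step from 1 to $a$ be admissible. We solve (2) among completely monotone functions, the class used for mode-coupling equations in Ref. [15]. Put
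$$
F=\frac{\bar c}{1-a},\qquad G=\frac g{g(0)},\qquad \kappa=\frac{f''(1)(1-a)}{g(0)},\qquad \tilde F(z)=1-z\int_0^\infty e^{-zt}F\,dt .
$$
Then $G$ is a polynomial in $F$ with nonnegative coefficients, and (2) reads
$$
1/\tilde F-1=\kappa(1/\tilde G-1). \tag{18}
$$
For the constant function $c=q<1$ on $(0,\infty)$, the left side minus the right side equals $(1-a)[Y(a)-Y(q)]/\chi_1$.

Let $\mathcal C$ be the compact convex set of Laplace transforms of probability measures on $[0,\infty)$ with mean at most 1. Equivalently, $\tilde F$ is a Stieltjes function bounded by $1/(1+z)$. For $0<\delta<1$ define $F\mapsto F_{\rm new}$ by
$$
\frac1{\tilde F_{\rm new}}-1=\kappa\Big(\frac1{\delta+(1-\delta)\tilde G}-1\Big)+z. \tag{19}
$$
A nonzero function is Stieltjes exactly when its reciprocal is a complete Bernstein function [16]. So (19) maps $\mathcal C$ continuously into itself, and it has a fixed point $F_\delta$. Letting $z\to0$ gives $c(\infty)<1$ and $Y(a)\le Y(c(\infty))$. By admissibility, $F_\delta(\infty)=0$.

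Define $t_\delta$ by $F_\delta(t_\delta)=1/2$. Then $t_\delta\to\infty$ as $\delta\to0$. Otherwise a nonconstant $F\in\mathcal C$ would be a fixed point for $\delta=0$. With $\beta=-F'(0)>0$, it would satisfy $z\tilde F\to\beta$ and $z\tilde G\to\kappa\beta$ as $z\to\infty$. Equation (19) would then give $1/\beta=1/\beta+1$.

A subsequential limit of $F_\delta(t_\delta\,\cdot)$ is completely monotone, equals $1/2$ at 1, and solves (18). Letting $z\to\infty$ and $z\to0$ in (18), admissibility forces $F(0^+)=1$ and $F(\infty)=0$. The spectral density is a mixture of Lorentzians, so $c$ is a profile.

*Short-time exponent.—*
Let a profile solve (2) and put $w=1-c$. Since $\nu=f''(c)\rho$, Eq. (15) gives
$$
\frac{(\rho*\rho)[0,t]}{w(t)^2}\longrightarrow\Lambda:=\frac{X_{\rm FRSB}(1)}X\qquad(t\downarrow0).
$$
The left side is $\Pr(Z_1+Z_2\le1)$ for independent variables with distribution function $w(ut)/w(t)$ on $[0,1]$. This probability increases with the distribution function. For $u^\beta$ it equals $\Gamma(1+\beta)^2/\Gamma(1+2\beta)$, which decreases strictly from 1 to 0 in $\beta$. Let $b$ be the exponent at which it equals $\Lambda$.

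Fix $\beta>b$. There is $\theta>0$ such that every small $t$ admits $u\in[\theta,1-\theta]$ with $w(ut)>u^\beta w(t)$. Otherwise the probability would have a subsequential limit below $\Lambda$. Iterating this inequality and using monotonicity gives $w(t)\ge\text{const}\cdot t^\beta$ for small $t$. For $0<\beta<b$, the reversed argument gives $w(t)\le\text{const}\cdot t^\beta$. This proves Theorem 2(iii).

*Construction of valleys.—*
We use a Lanczos-type iteration, analyzed by the Gaussian conditioning method of message passing [17,18]. Take linearly independent $v_1,\dots,v_n$ in the unit ball and add an orthogonal unit vector $e_{n+1}$. Define a partial isometry by $V\eta_t=e_{t+1}$, and put
$$
\mathcal G(v)=V\phi(v)+\phi'(v)^*V^*v,\qquad \mathcal E(v)=-\langle v,V\phi(v)\rangle .
$$
Define a linear map $\iota$ into $\mathbb R^N$ recursively. Let $\iota e_1$ be a fixed vector of length $\sqrt N$. Given $\sigma_t=\iota v_t$, let $\iota e_{t+1}$ be the component of $-\nabla\mathcal H(\sigma_t)$ orthogonal to $\iota e_1,\dots,\iota e_t$, scaled to length $\sqrt N$. The $\sigma_t$ have exactly the prescribed overlaps.

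**Lemma.** *In probability, $\nabla\mathcal H(\sigma_t)=-\iota\,\mathcal G(v_t)+o(\sqrt N)$ and $\mathcal H(\sigma_t)/N\to\mathcal E(v_t)$.*

*Proof.* Induct on $t$, conditioning on the earlier gradients, which determine $\sigma_t$. The conditional mean of $\mathcal H$ is the function of the form
$$
\sigma\mapsto\sum_{s<t}(y_s\cdot\sigma)f'(\sigma_s\cdot\sigma/N)
$$
that has the observed gradients. The map from $(y_s)$ to these gradients is $D\otimes I$ orthogonally to the earlier points, and an $N$-independent matrix on their span. Its pseudoinverse is therefore bounded.

Let $V_t$ be $V$ restricted to $\eta_1,\dots,\eta_{t-1}$, and let $\pi\sigma=\sum_{s\le t}(\sigma\cdot\iota e_s/N)e_s$. The function $-N\langle\pi\sigma,V_t\phi(\pi\sigma)\rangle$ has the required form. By induction it matches the observations up to $o(\sqrt N)$. The conditional means at $\sigma_t$ are thus $N\mathcal E(v_t)+o(N)$ and
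$$
-\iota\big[V_t\phi(v_t)+\phi'(v_t)^*V^*v_t\big]+o(\sqrt N).
$$
The conditional variance of the energy is $O(N)$. The fluctuation of the gradient has bounded covariance, equal to $\langle\phi(v_t),\eta_t\rangle^2I$ orthogonally to $\sigma_1,\dots,\sigma_t$. It is therefore $-\langle\phi(v_t),\eta_t\rangle\,\iota e_{t+1}+o(\sqrt N)$, the missing term. ∎

Now let $c$ solve (2), and put $R=\chi_1\delta_0+X\rho$ and $\mu=2/\chi_1$. As after (14),
$$
R*[\mu\delta_0-f''(c)R]=\delta_0,\qquad |\hat R|^2W=S. \tag{20}
$$
In particular, $\hat R$ and $1/\hat R$ are bounded and analytic in the upper half-plane.

Let $m$ be a vector already in the list with $|m|^2=a$, or $m=0$ if $a=0$. Append $v_t=m+u_t$ for $t\in h\mathbb Z\cap[-L,L]$ in increasing order, with the $u_t$ orthogonal to all earlier vectors. The new Gram–Schmidt vectors are those of the $u_t$ and of the $\xi_t$. We claim that, as $L\to\infty$ and then $h\to0$, for bounded $t,s$,
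$$
\langle u_t,V\xi_s\rangle-\int g(t-s-y)R(dy)\longrightarrow0. \tag{21}
$$

At fixed $h$, the sampled sequences have spectral densities $S_h(\omega)=\sum_jS(\omega+2\pi j/h)$ and similarly $W_h$. Both are bounded below. By the Wold–Szegő factorization, each sequence is a one-sided moving average of its innovations, with an outer transfer function. As $L\to\infty$, the Gram–Schmidt coefficients converge in $\ell^2$ to the moving-average coefficients. Parseval's identity gives
$$
\langle u_t,V\xi_s\rangle\longrightarrow\int e^{-i\omega(t-s-h)}\hat R_h\,W\frac{d\omega}{2\pi},
$$
where $\hat R_h$ is the ratio of the two outer functions, so $|\hat R_h|^2=S_h/W_h$.

By (20), $\log(S_h/W_h)$ is uniformly bounded, and it converges locally in measure to $\log|\hat R|^2$. Both $\hat R_h$ and $\hat R$ are positive on the imaginary axis. Poisson's formula gives $\hat R_h\to\hat R$ in the upper half-plane, and hence weak-$*$ on the real line. This proves (21).

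By (20), $\int\xi_{t-y}R(dy)$ has norm $|u_t|$. Since $V^*$ is a contraction, (21) implies the first of the following approximations in norm:
$$
V^*u_t\approx\int\xi_{t-y}R(dy),\qquad V\xi_t\approx\mu u_t-\int f''(c(y))\,u_{t-y}R(dy).
$$
For the second, invert $R$ by (20) and apply $V$. Here $VV^*u_t\approx u_t$ because $|V^*u_t|\approx|u_t|$.

The vector $v_t$ has the same overlaps as $m$ with all earlier vectors, so $\phi'(v_t)^*V^*m=\phi'(m)^*V^*m$. Also
$$
\phi'(v_t)^*\xi_{t-y}=f''(c(y))v_{t-y}-f''(a)m .
$$
Substituting, with $\mu'$ defined by (17),
$$
\mathcal G(v_t)-\mu v_t\approx\mathcal G(m)-\mu'm,\qquad \mathcal E(v_t)\approx\mathcal E(m)-\int_a^1f''\chi. \tag{22}
$$

Under (3), $\mu'$ is the marginal multiplier of the next level. Given a finite subfamily of a $k$-step valley, append one block for each valley needed, beginning with level $k$, and round the times to the grids. Each block adds an arbitrarily small error. The Lemma and (22) prove Theorem 2(ii). ∎

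*Proof of the Corollary.—*
The function $Y$ extends smoothly to $[0,\infty)$, is positive, and tends to zero at infinity. The polynomial
$$
(1-q)[f'(1)-f'(q)]\,[Y(q)-X]
$$
contains only the monomials $1,q,q^2,q^{s-1},q^s$, and its first two factors have a double zero at 1. By Descartes' rule, $Y$ takes each value at most twice on $(0,\infty)$, counted with multiplicity. It therefore has no interior local minimum, and any interior critical point is its unique maximum.

The derivative $Y'(q)$ has the sign of
$$
f''(1)f''(q)-\Big[\frac{f'(1)-f'(q)}{1-q}\Big]^2 .
$$
At $q=0$ this is the sign of $\lambda-\lambda_{\text{1-1F}}$. Expanding at $q=1$ shows that $Y'(1)$ has the sign of $2f''(1)f''''(1)-3f'''(1)^2$, which is that of $\lambda-\lambda_{\text{1F-F}}$. On $[0,1]$, $Y$ is thus strictly decreasing in case (a) and strictly increasing in case (c), with the boundary values of $\lambda$ following by continuity. In case (b) it has an interior maximum, which solves (3).

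In case (a), the step to 0 is admissible, and
$$
\frac{X_{\rm FRSB}(1)}{X_{\rm mg}}=\frac{(s-1)f'(1)}{2f''(1)}\le\frac{s-1}{2(s-2)}\le\frac34<\Lambda_c .
$$
Theorems 1 and 2 give the claim. In case (c), no step is admissible.

In case (b), the admissible endpoints are exactly $a\in[a_1^*,1)$, and they satisfy $Y(a)\le X_1$. Theorem 1 and the short-time exponent give the statements about thinness. It remains to supply a center for (22) with $a=a_1^*$.

We use the radial path of Subag [12]. Begin the list with $m_j=\sqrt{a/n}\,(e_1+\dots+e_j)$ for $j\le n$, and put $m_0=0$. Then $\eta_j$ is the normalized increment $\phi(m_j)-\phi(m_{j-1})$. For $1<j<n$ and $q=ja/n$, the coefficient of $\sqrt{a/n}\,e_j$ in $\mathcal G(m_n)$ is, uniformly as $n\to\infty$,
$$
2\sqrt{f''(q)}+\int_q^a\frac{f'''}{\sqrt{f''}}+o(1)=2\sqrt{f''(a)}+o(1).
$$
The remaining components have norm $O(n^{-1/2})$. Hence
$$
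\mathcal G(m_n)-2\sqrt{f''(a)}\,m_n\to0,\qquad \mathcal E(m_n)\to-\int_0^a\sqrt{f''}.
$$
By (22), a valley around $m_n$ occurs with energy $-\int_0^a\sqrt{f''}-\int_a^1f''\chi$. This is (4) with $X[q]=X_{\rm FRSB}(q)$ below $a_1^*$ and $X[q]=X_1$ above it, which is the 1-FRSB energy of Ref. [5]. ∎
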